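\documentclass[preprint,12pt]{elsarticle}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\begin{frontmatter}

\title{Worst-Case Energy Drift of Learned Hamiltonian Flow Maps with Small Mean-Square Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural approximations of Hamiltonian flow maps are fitted with mean-square losses, whereas the stiffness-uniform error estimate of Fang and Tsai assumes a uniform bound on the one-step error. A uniform bound $\delta$ keeps the energy accurate for order $\delta^{-1}$ steps. We determine how much of this horizon survives, in the worst case, when $\delta$ is only the root-mean-square error under the invariant measure.

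On a compact energy band without equilibria in $\R^D$, a map with bounded Lipschitz constant keeps the energy accurate for order $\delta^{-2/(D+1)}$ steps. We show that this is optimal for every such Hamiltonian, even for typical initial states. For each $\eta>0$ there is a map with error at most $\delta$, and with a large Lipschitz constant independent of $\delta$, that brings all but a fraction $\eta$ of the ensemble close to one prescribed energy level in that many steps. For the Fermi--Pasta--Ulam--Tsingou chain, the constants are independent of the stiffness.

If the error has $s\ge2$ bounded derivatives, the exponent $2/(D+1)$ improves, for typical states, to $\max\{1-1/s,\,2s/(2s+D-1)\}$. Suitable harmonic oscillators show that this exponent is optimal when $D\ge4$. Volume preservation, or Gaussian noise of the right size at inference, restores the horizon $\delta^{-1}$ for typical states.
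\end{abstract}

\begin{keyword}
Hamiltonian systems \sep learned flow maps \sep energy drift \sep lower bounds \sep volume preservation
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\phi=\phi_{\Delta t}$ be the time-$\Delta t$ map of a Hamiltonian system on $\R^D$, $D=2d$. The main examples have the form
\begin{equation}\label{eq:osc}
 H(y,x)=\tfrac12|y|^2+\tfrac12x^T\Omega^2x+U(x),\qquad
 \Omega=\operatorname{diag}(\omega_1,\dots,\omega_d),
\end{equation}
with some very large frequencies $\omega_j$ \cite{HLW}. A learned flow map $\Phi\approx\phi$ steps over the fast oscillations and is iterated to reach long times. Some architectures are symplectic by construction \cite{Jin}. Others are unconstrained and acquire the dynamics through the loss \cite{FT,Ripken}.

Fang and Tsai \cite{FT} take the second route. They minimize a mean-square loss in an energy-balanced norm, over samples from an invariant measure on an energy band. Their Theorem~2.5 bounds the trajectory and energy errors uniformly in the stiffness, assuming that the \emph{supremum} of the one-step error over the band is small. Under that hypothesis, a one-step error $\delta$ changes the energy by $O(\delta)$, so the energy stays accurate for order $\delta^{-1}$ steps even in a chaotic system.

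Training and validation measure an average of the error. One might expect the average to suffice for most initial states, because the sampling measure is invariant and covers the whole band. We show that it gives a much shorter horizon, and we compute that horizon.

\paragraph{Our approach}
The sampling measure is invariant under $\phi$, but it need not be invariant under $\Phi$. Very small errors can merge neighboring trajectories. Merged trajectories occupy less volume, so larger errors along them add little to the loss, and these can merge the trajectories further. We repeat this over a range of scales. The Brunn--Minkowski inequality shows that each merger is possible for any volume-preserving $\phi$, whether integrable, chaotic or mixed.

With $\delta$ the root-mean-square error on a compact band without equilibria, the contributions are as follows.
\begin{enumerate}
\item \emph{A sharp horizon for every Hamiltonian.} Under a Lipschitz bound, no trajectory acquires an order-one energy error before $c\,\delta^{-2/(D+1)}$ steps (Theorem~\ref{thm:every}). If that bound is a sufficiently large constant, any fixed fraction less than one of the trajectories can acquire such an error after $C\delta^{-2/(D+1)}$ steps (Theorem~\ref{thm:main}). The example also has small multi-step loss for a fixed number of steps, and small scheme residual up to truncation error.
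\item \emph{The dependence on smoothness.} If the error has $s\ge2$ bounded derivatives, most trajectories keep their energy for order $\delta^{-\alpha}$ steps, where $\alpha=\max\{1-1/s,\,2s/(2s+D-1)\}$. For $D\ge4$, suitable harmonic oscillators attain this exponent (Theorem~\ref{thm:smooth}).
\item \emph{Two ways to recover linear accumulation.} The horizon is at least of order $\delta^{-1}$ for most states if $\Phi$ preserves volume, or if noise of variance proportional to $\delta$ is added after each step (Theorem~\ref{thm:most} and Proposition~\ref{prop:noise}).
\end{enumerate}
For a Fermi--Pasta--Ulam--Tsingou (FPUT) chain with three stiff springs, $D=12$. To certify $n$ steps, a Lipschitz map then needs a mean-square loss of order $n^{-13}$, whereas order $n^{-2}$ suffices for a symplectic map. We prove the deterministic statements for all $L^p$ losses with $1\le p<\infty$.

\paragraph{What was known about averaged losses?}
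Compounding of one-step errors is a standard concern in imitation learning \cite{RB}. The closest lower bounds are those of Simchowitz, Pfrommer and Jadbabaie \cite{SPJ}. They prove exponential compounding for specially constructed control systems, and show that it is avoided when the closed loop is stable and the data are well spread. Ananth and Yue \cite{AY} construct high-dimensional learned potentials with small population error for which Langevin sampling fails, either from special initial laws or at infinite time. In our main result the dimension is fixed, the Hamiltonian is given in advance, the initial law is invariant, and the failure time is determined up to constants.

Several ingredients have precedents. Isoperimetric growth of reachable sets in incompressible flows is used in \cite{BIN}. Dyadic merging trees come from branched transport \cite{Xia}, and our selection of merging points is the usual random construction of dominating sets \cite{AS}. The positive results for most trajectories adapt known arguments: bounded compression as in \cite{CDL}, the interpolation step behind the $\delta^{1/2}$ bound for probability flows in \cite{HHL}, and the relative-entropy comparison of \cite{Chen}. Noise at inference also appears in \cite{Block}. The main new results are the two constructions.

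\section{Guarantees from an averaged loss}

\subsection{Energy bands and learned maps}

For \eqref{eq:osc} we use the coordinates $u=(y,\tilde\Omega x)$, where $\tilde\Omega=\operatorname{diag}(\max\{\omega_j,1\})$. The Euclidean norm is then the energy-balanced norm of \cite{FT}. In general we require only that $H\in C^2(\R^D)$ and that $\phi_t$ is a complete $C^1$ flow preserving $H$ and Lebesgue measure. Fix $H_0$ and $\Delta H>0$, and put
\[
 \hat H:=\frac{H-H_0}{\Delta H},\qquad \cE_a:=\{u:|\hat H(u)|\le a\}.
\]

\begin{assumption}[A regular energy band]\label{ass}
The level set $\cE_0$ is nonempty, and there is $\Lambda\ge2$ with the following properties. The band $\cE_4$ lies in a ball of radius at most $\Lambda$, on which $|\nabla\hat H|\le\Lambda$ and $\|\nabla^2\hat H\|\le\Lambda$. On $\cE_4$ we have $|\nabla\hat H|\ge1/\Lambda$, and $\phi_t$ is $\Lambda$-Lipschitz for $|t|\le2\Delta t$.
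\end{assumption}

Every compact band without equilibria around a nonempty level satisfies this for some $\Lambda$. For FPUT, $\Lambda$ can be chosen independently of the stiff frequency; see \ref{app:fput}. The gradient bound shows that $\hat H$ is $\Lambda$-Lipschitz on $\cE_4$ and that
\begin{equation}\label{eq:band}
 u\in\cE_a,\quad |v-u|\le b/\Lambda,\quad a+b\le4
 \quad\Longrightarrow\quad v\in\cE_{a+b}.
\end{equation}
In particular, if $V_D$ is the volume of the unit ball, then $V_D\Lambda^{-D}\le\vol\cE_1\le\vol\cE_4\le V_D\Lambda^D$.

Initial states are drawn from $\mu$, the normalized Lebesgue measure on $\cE_1$. Fix $p\in[1,\infty)$. For a Borel map $\Phi:\R^D\to\R^D$, write
\[
 e:=\Phi-\phi,\qquad \|e\|_p:=\|e\|_{L^p(\cE_4)},\qquad
 \err_n(u):=|\hat H(\Phi^n(u))-\hat H(u)|.
\]
The loss is thus measured on a band four times as wide as the initial ensemble. Any sampling density bounded above and below on $\cE_4$ gives an equivalent loss there. This includes the target of the sampling procedure in \cite{FT}, a mixture of microcanonical measures with normally distributed energy.

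For an integer $s\ge1$, let $\cF_s(\delta,L)$ be the set of maps $\Phi$ such that $\|e\|_p\le\delta$, the error $e$ is $C^{s-1}$ near $\cE_4$, and $\nabla^{s-1}e$ is $L$-Lipschitz on $\cE_4$. For $s=1$, the last condition amounts to a Lipschitz bound on $\Phi$. Set
\[
 \beta_s:=1+\frac{D-1}{ps},\qquad \beta:=\beta_1 .
\]
For the mean-square loss, $\beta=(D+1)/2$. Positive constants $c,C$ depend only on $D,\Lambda,p$ unless stated otherwise. In the estimates of this section that concern $\cF_s(\delta,L)$, they may also depend on $s$ and $L$.

\subsection{A bound for every trajectory}

\begin{lem}[Local interpolation]\label{lem:local}
Let Assumption~\ref{ass} hold and let $\Phi\in\cF_s(\delta,L)$. For $u\in\cE_3$, $0<\rho\le1/\Lambda$ and $0\le j<s$,
\[
 \rho^j\|\nabla^je(u)\|\le C\Big(\rho^{-D}\int_{B(u,\rho)}|e|+\rho^s\Big).
\]
\end{lem}

\begin{proof}
The ball lies in $\cE_4$. On it, $e$ differs by at most $C\rho^s$ from its Taylor polynomial $P$ of degree $s-1$ at $u$. Scaling and the equivalence of norms on polynomials give $\rho^j\|\nabla^jP(u)\|\le C\rho^{-D}\int_{B(u,\rho)}|P|$.
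\end{proof}

\begin{thm}[Energy accuracy of every trajectory]\label{thm:every}
Let Assumption~\ref{ass} hold, and let $\Phi\in\cF_s(\delta,L)$, $\eps\in(0,1]$ and $n\ge1$. If
\[
 \delta\le c\,\eps^{1/p}(\eps/n)^{\beta_s},
\]
then $\err_m(u)<\eps$ for all $u\in\cE_1$ and $m\le n$.
\end{thm}

\begin{proof}
For $v\in\cE_2$ put $a=\min\{1,|e(v)|\}$. Apply Lemma~\ref{lem:local} with $j=0$ and $\rho=c_0a^{1/s}$, where $c_0\le1/\Lambda$ is small enough that $C\rho^s\le a/2$. With Jensen's inequality, this gives
\begin{equation}\label{eq:ballcost}
 \int_{B(v,c_0a^{1/s})}|e|^p\ge c\,a^{p+D/s}.
\end{equation}
In particular, $|e|\le1/\Lambda$ on $\cE_2$ when the constant in the hypothesis is small.

Suppose that $m\le n$ is the first index with $\err_m(u)\ge\eps$. Put $u_j=\Phi^j(u)$ and $a_j=|e(u_j)|$. For $j<m$ we have $u_j\in\cE_2$ and $|\hat H(u_{j+1})-\hat H(u_j)|\le\Lambda a_j$. The intervals between consecutive energies cover an interval of length $\eps$. Those with $a_j<\eps/(2\Lambda n)$ have total length at most $\eps/2$. Hence the intervals
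\[
 I_j=[\hat H(u_j)-\Lambda a_j^{1/s},\ \hat H(u_j)+\Lambda a_j^{1/s}],
 \qquad j<m,\quad a_j\ge\frac{\eps}{2\Lambda n},
\]
cover a set of length at least $\eps/2$. By the Vitali covering lemma, a disjoint subfamily has total length at least $\eps/6$. Since $\hat H$ maps $B(u_j,c_0a_j^{1/s})$ into $I_j$, the corresponding balls are disjoint. Summing \eqref{eq:ballcost} over them gives
\[
 \delta^p\ge c\,(\eps/n)^{p+(D-1)/s}\sum a_j^{1/s}\ge c\,\eps\,(\eps/n)^{p\beta_s}.
\]
This contradicts the hypothesis if its constant is small enough.
\end{proof}

\subsection{A bound for most trajectories}

A longer horizon holds for most states when $\Phi$ compresses little volume. Define
\[
 \vartheta(\Phi):=\sup_A\big[\vol(\cE_2\cap\Phi^{-1}A)-\vol A\big]\ge0,
\]
where $A$ ranges over Borel sets of finite volume. Thus $\vartheta(\Phi)=0$ for a volume-preserving map, such as a symplectic diffeomorphism.

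\begin{thm}[Energy accuracy under small compression]\label{thm:most}
Let Assumption~\ref{ass} hold and let $\|e\|_p\le\delta$. For $\eps\in(0,1]$ and $n\ge1$,
\begin{equation}\label{eq:most}
 \mu\Big\{\max_{m\le n}\err_m\ge\eps\Big\}\le Cn\Big(\frac\delta\eps+\vartheta(\Phi)\Big).
\end{equation}
If $\Phi\in\cF_s(\delta,L)$ with $s\ge2$, then $\vartheta(\Phi)\le C\delta^{1-1/s}$.
\end{thm}

\begin{proof}
Integrating over superlevel sets gives $\int_{\cE_2}F\circ\Phi\le\int F+\vartheta(\Phi)$ for integrable Borel $F$ with $0\le F\le1$. Put $g=\Lambda|e|/\eps$ and define
\[
 F_0=0,\qquad F_k=\mathbf 1_{\cE_2}\min\{1,\ g+F_{k-1}\circ\Phi\}.
\]
By induction, $\int F_n\le n(C\delta/\eps+\vartheta(\Phi))$.

Suppose that the energy error of $u\in\cE_1$ first reaches $\eps$ at step $m\le n$. The iterates $u_0,\dots,u_{m-1}$ lie in $\cE_2$, and $\sum_{j<m}g(u_j)\ge1$. Indeed, either some $|e(u_j)|$ exceeds $1/\Lambda$, or every energy increment is at most $\Lambda|e(u_j)|$. Hence $F_n(u)=1$, and \eqref{eq:most} follows.

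For the second claim we may assume that $\delta$ is small. Lemma~\ref{lem:local} with $\rho=\delta^{1/(D+s)}$ shows that $e$ and $\nabla e$ are uniformly small on $\cE_3$. The Lipschitz constant of $e$ on $\cE_2$ is then less than $1/\Lambda$: use $\nabla e$ for points within distance $1/\Lambda$, and $\sup|e|$ otherwise. Since $\phi^{-1}$ is $\Lambda$-Lipschitz, $\Phi$ is injective on $\cE_2$. Also $|\det\nabla\Phi|\ge1-C\|\nabla e\|$ there. A change of variables gives $\vartheta(\Phi)\le C\int_{\cE_2}\|\nabla e\|$. Integrating Lemma~\ref{lem:local} with $j=1$ and $\rho=\delta^{1/s}$ bounds this by $C\delta^{1-1/s}$.
\end{proof}

Define
\begin{equation}\label{eq:alpha}
 \alpha_s(D):=\max\Big\{1-\frac1s,\ \frac{ps}{ps+D-1}\Big\}.
\end{equation}
Fix $\eps,\eta\in(0,1)$ and let $\delta\le1$. By the two theorems, every map in $\cF_s(\delta,L)$ keeps the energy error below $\eps$ for $c_{\eps,\eta}\,\delta^{-\alpha_s(D)}$ steps, outside a set of $\mu$-measure $\eta$. Sections~\ref{sec:lip} and \ref{sec:smooth} address the optimality of this exponent.

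\subsection{Noise at inference}

An unconstrained map satisfies the same bound as a volume-preserving one if its output is randomized.

\begin{prop}[Linear accumulation with added noise]\label{prop:noise}
Let Assumption~\ref{ass} hold, let $\eps\in(0,1]$ and $\delta>0$, and let $\Phi$ be any Borel map with $\|e\|_2\le\delta$. Let $u_0\sim\mu$ and $u_{j+1}=\Phi(u_j)+\sigma\xi_j$, where $\sigma^2=\eps\delta$ and the $\xi_j$ are independent standard Gaussian vectors, independent of $u_0$. Then
\[
 \mathbb P\Big\{\max_{m\le n}|\hat H(u_m)-\hat H(u_0)|\ge\eps\Big\}\le\frac{Cn\delta}{\eps}.
\]
\end{prop}

\begin{proof}
Stop the chain at the first time $T$ at which its energy error reaches $\eps$. Let $P'$ be the law of the first $n$ steps, and let $P$ be the same law with $\phi$ in place of $\Phi$. Before time $T$, both chains lie in $\cE_2$.

Under $P$, the law of $u_j$ restricted to $\{T>j\}$ has density at most $1/\vol\cE_1$. This is because transport by $\phi$, convolution and restriction do not increase the supremum of a density. The chain rule for relative entropy therefore gives
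\[
 \mathrm{KL}(P\|P')=\frac1{2\sigma^2}\sum_{j<n}\mathbb E_P\big[\mathbf 1_{T>j}|e(u_j)|^2\big]\le\frac{Cn\delta^2}{\sigma^2}.
\]

Let $\psi$ be smooth and nondecreasing, equal to the identity on $[-3,3]$, with $\psi'=0$ outside $(-4,4)$. Given $u_0$, the function $f=(\psi\circ\hat H-\hat H(u_0))^2$ is $\phi$-invariant and has Hessian bounded by $C$ on $\R^D$. Under $P$, its expectation starts at zero and increases by at most $C\sigma^2$ per step. Since $f(u_T)\ge\eps^2$, we get $P\{T\le n\}\le Cn\sigma^2/\eps^2$.

Finally, $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$, so $P'(A)\le2P(A)+2\,\mathrm{KL}(P\|P')$ for every event $A$. Take $A=\{T\le n\}$ and substitute $\sigma^2=\eps\delta$.
\end{proof}

\section{Lipschitz maps that attain the bound}\label{sec:lip}

Theorem~\ref{thm:every} bounds from below the loss needed to spoil a single trajectory. We now show that, for an order-one energy error, a constant multiple of that loss suffices to spoil nearly all trajectories.

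\begin{thm}[Collapse onto prescribed energy levels]\label{thm:main}
Let Assumption~\ref{ass} hold. There are constants $c,C,n_0$, depending only on $D,\Lambda,p$, with the following property. Let $n\ge n_0$, $\eta\in(0,1)$ and $\eps\in(0,3]$. Let $\cT\subset[-2,2]$ be a finite set within distance $\eps$ of every point of $[-1,1]$. Then there are a map $\Phi$ and a set $G\subset\cE_1$ with $\mu(G)\ge1-\eta$ such that:
\begin{enumerate}
\item[(i)] $\Phi$ is as smooth as $\phi$, agrees with $\phi$ outside $\cE_3$, and maps $\cE_4$ into itself. Moreover,
\[
 \|e\|_p\le C\eps\,n^{-\beta},\qquad \sup|e|\le C\eps/n,\qquad \operatorname{Lip}(e)\le C/\eta .
\]
\item[(ii)] For every $u\in G$ and every $m\ge n$,
\[
 \dist\big(\hat H(\Phi^m(u)),\cT\big)\le C\eps/n .
\]
\item[(iii)] Statement (ii) remains true if an arbitrary vector of length at most $c\,\eps\,n^{-\beta}$ is added to the state after each step.
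\end{enumerate}
\end{thm}

The proof is in \ref{app:main}. The exponent comes from the following count. Suppose that the ensemble has been gathered onto about $\ell^{-D}$ points. In $N$ steps with errors of size $\ell/N$, each point can reach a set of volume at least $c\ell^D$. These sets overlap, so the number of points can be reduced by a fixed factor. A Lipschitz error of size $\ell/N$ at one point contributes about $(\ell/N)^{D+p}$ to $\|e\|_p^p$. The whole stage therefore contributes about
\[
 \ell^{-D}\cdot N\cdot(\ell/N)^{D+p}=(\ell N^{-\beta})^p .
\]
This decreases with $\ell$, and the stages can be arranged so that the coarsest one dominates both the loss and the time.

\begin{cor}[Sharp horizon and superlinear accumulation]\label{cor}
Let Assumption~\ref{ass} hold, and let $\eta\in(0,1)$ and $L\ge C/\eta$.
\begin{enumerate}
\item[(a)] Let $n_*$ be the least $n$ for which some $\Phi\in\cF_1(\delta,L)$ has $\mu\{\err_n\ge1/2\}\ge1-\eta$. For small $\delta$,
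\[
 c_L\,\delta^{-p/(D+p-1)}\le n_*\le C\,\delta^{-p/(D+p-1)} .
\]
\item[(b)] For each $n\ge C/\eta$ with $\delta n^\beta\le1$, some $\Phi\in\cF_1(\delta,L)$ has
\[
 \mu\{\err_n\ge c\,\eta\,\delta\,n^\beta\}\ge1-\eta .
\]
\end{enumerate}
\end{cor}

\begin{proof}
The lower bound in (a) is Theorem~\ref{thm:every}. For the upper bound, apply Theorem~\ref{thm:main} with $\cT=\{2\}$, $\eps=3$ and $n=\lceil(3C/\delta)^{1/\beta}\rceil$.

For (b), put $\eps=\delta n^\beta/C\le1$. Averaging over $\tau\in[0,\eps)$ gives a shift with
\[
 \mu\{\dist(\hat H,\tau+\eps\mathbb Z)<\eta\eps/4\}\le\eta/2 .
\]
Apply Theorem~\ref{thm:main} with $\eta/2$ and $\cT=(\tau+\eps\mathbb Z)\cap[-2,2]$. Outside a set of measure $\eta$, we have $\err_n\ge\eta\eps/4-C\eps/n$. This is at least $\eta\eps/8$ once $n\eta$ is large enough.
\end{proof}

For the mean-square loss, the energy error of a typical state can thus be of order $\delta n^{(D+1)/2}$ after $n$ steps. The same lower bound holds for the trajectory error, because $\hat H$ is Lipschitz. These trajectories never leave the band on which the loss is measured.

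\paragraph{Realization by neural networks}
Networks with one hidden $\tanh$ layer approximate every $C^1$ map, together with its first derivatives, uniformly on compact sets \cite{Hornik}. By (iii), any sufficiently close approximation of $\Phi$ satisfies (ii). It also satisfies the three bounds in (i) on $\cE_4$, with larger constants. Corollary~\ref{cor} therefore holds within the class of such networks, if their width is unrestricted.

\paragraph{Multi-step and residual losses}
The framework of \cite{FT} also uses a loss over $S$ consecutive steps, and the residual
\[
 R_h[\Phi](u,t)=h^{-1}\big(\Phi(u,t+h)-\Psi_h(\Phi(u,t))\big)
\]
of a numerical scheme $\Psi_h$. Let $\tau_h=h^{-1}\sup_{\cE_4}|\Psi_h-\phi_h|$ be the truncation error of the scheme.

\begin{prop}[The other losses are also small]\label{prop:losses}
For $n_0$ large enough, the map of Theorem~\ref{thm:main} satisfies
\[
 \|\Phi^k-\phi^k\|_p\le k(\Lambda+C/\eta)^{k-1}\|e\|_p,\qquad k\ge1 .
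\]
It is also the value at $t=\Delta t$ of a variable-timestep map $\Phi(u,t)$ that equals $\phi_t(u)$ for $t\le\Delta t/3$ and satisfies
\[
 |R_h[\Phi](u,t)|\le\frac{4\Lambda^2}{\Delta t}|e(u)|+\tau_h,
 \qquad u\in\cE_4,\quad 0\le t\le\Delta t,\quad 0<h\le\Delta t .
\]
\end{prop}

\begin{proof}
For the first bound, write
\[
 \Phi^k-\phi^k=\sum_{j<k}\big(\Phi^{k-1-j}\circ\Phi-\Phi^{k-1-j}\circ\phi\big)\circ\phi^j ,
\]
and use the Lipschitz bound on $\Phi$ and the invariance of volume under $\phi$.

For the second, let $g=\phi^{-1}\circ\Phi-\mathrm{id}$. It vanishes outside $\cE_3$, and $|g|\le\Lambda|e|\le1/\Lambda$. Choose a smooth $\chi$ that increases from $0$ to $1$ on $[\Delta t/3,2\Delta t/3]$, is constant on either side, and has $|\chi'|\le4/\Delta t$. Put $\Phi(u,t)=\phi_t(u+\chi(t)g(u))$. Replacing $\Psi_h$ by $\phi_h$ changes the residual by at most $\tau_h$. What remains is
\[
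 h^{-1}\big|\phi_{t+h}(u+\chi(t+h)g(u))-\phi_{t+h}(u+\chi(t)g(u))\big|\le\frac{4\Lambda}{\Delta t}|g(u)| .\qedhere
\]
\end{proof}

The example is therefore not excluded by matching a fixed number of steps, by a residual tolerance well above $\tau_h$, or by Taylor consistency at $t=0$.

\section{Smooth maps that attain the exponent}\label{sec:smooth}

The maps of Section~\ref{sec:lip} are not invertible, and their second derivatives are not bounded as $\delta\to0$. The next result gives diffeomorphisms with bounded higher derivatives, for a smaller family of Hamiltonians.

\begin{thm}[Energy drift for smooth diffeomorphisms]\label{thm:smooth}
In \eqref{eq:osc}, let $U=0$, all $\omega_j\ge1$, and $H_0>4\Delta H$. Consider either of the following cases:
\begin{enumerate}
\item[(a)] $d\ge2$ and $\omega_j\Delta t\in2\pi\mathbb Z$ for all $j$; set $\kappa=D$.
\item[(b)] $d\ge3$, with no further condition on the frequencies; set $\kappa=d$.
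\end{enumerate}
Fix an integer $s\ge1$, $L>0$ and $\eta\in(0,1)$. There are positive constants $\eps_0,\delta_0,C$, independent of $\delta$ and of the frequencies, such that for every $\delta\le\delta_0$ some $C^\infty$ diffeomorphism $\Phi\in\cF_s(\delta,L)$ satisfies
\[
 \mu\big\{\err_m\ge\eps_0\text{ for all }m\ge C\delta^{-\alpha_s(\kappa)}\big\}\ge1-\eta ,
\]
provided $(s-1)(\kappa-1)\ne ps$. If $(s-1)(\kappa-1)=ps$, the same holds with $C$ replaced by $C\log^2(1/\delta)$.
\end{thm}

Case (a) shows that, for $D\ge4$, the exponent \eqref{eq:alpha} cannot be increased over the class of Assumption~\ref{ass}. If $d\ge3$ and $(s-1)(d-1)>ps$, then $\alpha_s(d)=\alpha_s(D)=1-1/s$, and case (b) gives sharpness for every choice of frequencies. For example, when $p=s=2$ and $d\ge6$, the worst-case horizon is of order $\delta^{-1/2}$.

The proof, in \ref{app:smooth}, moves the ensemble along a tree of thin tubes. It also explains the two terms in \eqref{eq:alpha}. The first corresponds to the time spent in the finest tubes, where compression begins. The second corresponds to the time spent in the coarsest tube.

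\section{Conclusion}

For Lipschitz maps, replacing the uniform hypothesis of \cite{FT} by a root-mean-square bound shortens the guaranteed energy horizon from $\delta^{-1}$ to $\delta^{-2/(D+1)}$. With a large enough Lipschitz bound, this happens for every Hamiltonian on a regular band and for nearly the whole ensemble. The cause is compression of volume by the learned map. Higher derivative bounds limit the compression, and volume preservation or added noise restores linear accumulation.

These results describe what a loss value can certify. They do not assert that an optimizer will find the maps constructed here, and the constants deteriorate with the dimension. For $s\ge2$, sharpness is proved only for harmonic oscillators; a particular chaotic system may have a longer horizon. We also leave open the case in which the number of steps in the training loss grows as $\delta\to0$.

\appendix
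\renewcommand{\thethm}{\Alph{section}.\arabic{thm}}

\section{Proof of the collapse theorem}\label{app:main}

We prove Theorem~\ref{thm:main}; Assumption~\ref{ass} is in force throughout. Put $\Sigma=\hat H^{-1}(\cT)$, a $\phi$-invariant subset of $\cE_2$. For a positive function or constant $r$, an \emph{$r$-chain of length $m$} is a sequence $v_0,\dots,v_m$ in $\cE_2$ with
\[
 |v_{j+1}-\phi(v_j)|\le r(v_j),\qquad 0\le j<m .
\]
We first find a function $r_0$ of small $L^p$ norm whose chains lead quickly from $\cE_1$ to $\Sigma$. These chains may cross themselves and each other. We then replace them by the orbits of a single Lipschitz map.

\subsection{Merging chains}

\begin{lem}[Volume of reachable sets]\label{lem:reach}
Let $v\in\cE_a$, $\rho>0$ and $m\ge1$, with $a+\Lambda m\rho\le2$. The endpoints of the $\rho$-chains of length $m$ from $v$ form a compact subset of $\cE_{a+\Lambda m\rho}$ of volume at least $V_D(m\rho)^D$.
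\end{lem}

\begin{proof}
Let $A_0=\{v\}$ and $A_{j+1}=\phi(A_j)+\overline B(0,\rho)$. By \eqref{eq:band}, $A_j\subset\cE_{a+\Lambda j\rho}$, so $A_m$ is the set of endpoints. For nonempty compact sets, the Brunn--Minkowski inequality \cite{Gardner} states that $\vol(A+B)^{1/D}\ge\vol(A)^{1/D}+\vol(B)^{1/D}$. Since $\phi$ preserves volume, $\vol(A_{j+1})^{1/D}\ge\vol(A_j)^{1/D}+V_D^{1/D}\rho$.
\end{proof}

\begin{lem}[Short chains with a small error budget]\label{lem:budget}
For every integer $N\ge1$ there is a $1$-Lipschitz function $r_0$ with
\[
 c\,\eps N^{-\beta}\le r_0\le2\Lambda\eps/N,\qquad \|r_0\|_p\le C\eps N^{-\beta},
\]
such that every point of $\cE_1$ is joined to $\Sigma$ by an $r_0$-chain of length at most $C_1N$. Here $C_1$ depends only on $\beta$.
\end{lem}

\begin{proof}
Let $J=\lceil\beta\log_2N\rceil$. For $0\le k\le J$, set
\[
 \ell_k=\frac{2^{-k}\eps}{6\Lambda},\qquad N_k=\lceil2^{-k/(2\beta)}N\rceil,\qquad
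 \rho_k=\frac{\ell_k}{N_k},\qquad a_k=1+2\Lambda\ell_k .
\]
Then $a_k=a_{k+1}+\Lambda\ell_k$, $a_0=1+\eps/3\le2$ and $\rho_k\le\ell_0/N$. Also $\frac12\ell_0N^{-\beta}\le\ell_J\le\ell_0N^{-\beta}$.

\emph{Step 1: merging.}
Put $K=2(D+2)(3\Lambda)^D$. For $k=J,\dots,0$ we construct sets $Y_k\subset\cE_{a_k}$ with $\#Y_k\le K\ell_k^{-D}$. Each point of $Y_{k+1}$ will either belong to $Y_k$ or be joined to $Y_k$ by a $\rho_k$-chain of length $N_k$.

Let $Y_J$ be a maximal $\ell_J$-separated subset of $\cE_1$. By comparison of volumes, $\#Y_J\le(3\Lambda/\ell_J)^D$.

Suppose that $Y_{k+1}$ is given. By Lemma~\ref{lem:reach}, the $\rho_k$-chains of length $N_k$ from any $v\in Y_{k+1}$ reach at least a fraction $(\ell_k/\Lambda)^D$ of the volume of $\cE_{a_k}$. Draw $\lceil(D+1)(\Lambda/\ell_k)^D\rceil$ independent uniform points in $\cE_{a_k}$. Call $v$ \emph{missed} if it reaches none of them. This has probability at most $\exp(-D-1)\le2^{-D-1}$. For some outcome, the number of missed points is therefore at most
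\[
 2^{-D-1}K\ell_{k+1}^{-D}=\tfrac12K\ell_k^{-D}.
\]
The number of drawn points is also at most $\frac12K\ell_k^{-D}$. Let $Y_k$ consist of the drawn points and the missed points. For every $v\in Y_{k+1}$ that is not missed, select one such chain to a drawn point.

\emph{Step 2: changing the energy.}
Every $v\in Y_0$ satisfies $|\hat H(v)-\tau|\le2\eps$ for some $\tau\in\cT$. The flow of $\nabla\hat H/|\nabla\hat H|^2$ changes $\hat H$ at unit rate and has speed at most $\Lambda$. Starting at $v_0=v$, obtain $v_{j+1}$ by following this flow from $\phi(v_j)$ for the signed time $(\tau-\hat H(v))/N$. The energies remain in $[-2,2]$. This gives a $(2\Lambda\eps/N)$-chain of length $N$ from $v$ to $\Sigma$, which we also select.

\emph{Step 3: the budget.}
For each step of each selected chain, record its starting point $v$ and the constant $\rho$ of that chain. Define
\[
 r_0(u)=\max\Big\{\ell_J,\ \max_{(v,\rho)}\big(\rho-|u-v|\big)\Big\}.
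\]
This function is $1$-Lipschitz and satisfies the pointwise bounds. All selected chains are $r_0$-chains. If $u\in\cE_1$, then $\phi(u)$ is within $\ell_J$ of $Y_J$, so $u$ reaches $Y_J$ in one step. Concatenation gives an $r_0$-chain from $u$ to $\Sigma$ of length at most $1+\sum_{k<J}N_k+N\le C_1N$.

It remains to bound
\[
 \|r_0\|_p^p\le\ell_J^p\vol\cE_4+V_D\sum_{(v,\rho)}\rho^{D+p}.
\]
The first term is at most $C\eps^pN^{-p\beta}$. Since $p\beta=D+p-1$, the chains from $Y_{k+1}$ to $Y_k$ contribute to the sum at most
\[
 K\ell_{k+1}^{-D}N_k(\ell_k/N_k)^{D+p}\le C\ell_k^pN_k^{-p\beta}\le C\eps^pN^{-p\beta}2^{-kp/2}.
\]
The chains of Step 2 contribute at most $K\ell_0^{-D}N(2\Lambda\eps/N)^{D+p}\le C\eps^pN^{-p\beta}$. Summing over $k$ proves the lemma.
\end{proof}

\subsection{From chains to a single map}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r_0$ from Lemma~\ref{lem:budget} with $N=\lfloor n/C_1\rfloor$. Choose $n_0$ so large that $N\ge n/(2C_1)$ and $\bar r:=2\Lambda\eps/N\le1/(21\Lambda^2)$.

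\emph{Step 1: a budget adapted to the dynamics.}
On $\cE_4$, define
\[
 r(u)=\sup_{j\ge0}\,(2\Lambda)^{-j}r_0(\phi^j(u)).
\]
Every term is $1$-Lipschitz, so $r$ is too. Moreover,
\begin{equation}\label{eq:r}
 r_0\le r\le\bar r,\qquad r\circ\phi\le2\Lambda r,\qquad
 \|r\|_p\le\sum_{j\ge0}(2\Lambda)^{-j}\|r_0\circ\phi^j\|_p\le2\|r_0\|_p .
\end{equation}
The last inequality uses the invariance of volume.

\emph{Step 2: a partition at scale $r$.}
Call a half-open dyadic cube $Q$ admissible if $Q\subset\cE_4$ and $\diam Q\le\inf_Qr$. Let $\mathcal Q$ consist of the maximal admissible cubes that meet $\cE_2$. They are disjoint and cover $\cE_2$.

By \eqref{eq:band}, the dyadic parent of $Q\in\mathcal Q$ lies in $\cE_3$. It is not admissible, so it contains a point where $r<2\diam Q$. Since $r$ is $1$-Lipschitz,
\begin{equation}\label{eq:whitney}
 \diam Q\le r(u)\le4\diam Q,\qquad u\in Q .
\end{equation}
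In particular, every cube has side at least $c\,\eps n^{-\beta}$, and $\mathcal Q$ is finite. Let $z_Q$ be the center of $Q$. For $v\in\cE_2$, let $[v]$ be the center of the cube containing $v$. Then $|v-[v]|\le\frac12\min\{r(v),r([v])\}$, and hence $r(v)\le2r([v])$.

\emph{Step 3: one successor for each center.}
Draw an edge $z\to z'$ between centers when $|z'-\phi(z)|\le5\Lambda r(z)$. Suppose that $v,v'\in\cE_2$ and $|v'-\phi(v)|\le r(v)$. By \eqref{eq:r}, $r(v')\le r(\phi(v))+r(v)\le3\Lambda r(v)$. Therefore
\[
 \big|[v']-\phi([v])\big|\le\tfrac12r(v')+r(v)+\tfrac\Lambda2r(v)\le\tfrac52\Lambda r(v)\le5\Lambda r([v]).
\]
Thus every $r$-chain gives a path of the same length in this graph.

Call a cube and its center \emph{terminal} if the cube meets $\Sigma$. For $v\in\Sigma$, the edge $[v]\to[\phi(v)]$ ends at a terminal center. So every terminal center has an edge to a terminal center.

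Let $Z$ be the set of centers from which a terminal center can be reached. Define $\pi:Z\to Z$ as follows. For terminal $z$, choose an edge to a terminal center $\pi(z)$. For any other $z$, let $\pi(z)$ be the next vertex on a shortest path to the terminal centers. By Lemma~\ref{lem:budget},
\begin{equation}\label{eq:terminal}
 [u]\in Z\quad\text{and}\quad\pi^m([u])\text{ is terminal},\qquad u\in\cE_1,\quad m\ge n .
\end{equation}

\emph{Step 4: the map.}
Put $\eta'=\eta/(D\Lambda^{2D})$. Let $Q^\flat$ be the cube concentric with $Q$ whose side is $1-\eta'$ times that of $Q$. Choose a smooth $\chi_Q:\R^D\to[0,1]$, supported in the interior of $Q$, with $\chi_Q=1$ on $Q^\flat$ and $|\nabla\chi_Q|\le C/(\eta\diam Q)$. Define
\[
 \Phi(u)=\phi(u)+\sum_{Q:\,z_Q\in Z}\chi_Q(u)\big(\pi(z_Q)-\phi(u)\big).
\]
For $u\in Q$, the definition of an edge and \eqref{eq:whitney} give
\[
 |\pi(z_Q)-\phi(u)|\le5\Lambda r(z_Q)+\Lambda\diam Q\le21\Lambda\diam Q\le21\Lambda r(u).
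\]
The summands have disjoint supports in $\cE_3$. Hence $|e|\le21\Lambda r\le1/\Lambda$ on $\cE_4$, and $\|\nabla e\|\le C/\eta$ everywhere. Together with \eqref{eq:band}, \eqref{eq:r} and Lemma~\ref{lem:budget}, this proves (i).

Let $G=\cE_1\cap\bigcup_QQ^\flat$. Then $\vol(\cE_1\setminus G)\le D\eta'\vol\cE_4\le\eta\vol\cE_1$. When $z_Q\in Z$, the map $\Phi$ sends all of $Q^\flat$ to $\pi(z_Q)$. So $\Phi^m(u)=\pi^m([u])$ for $u\in G$ and $m\ge1$. On a terminal cube, $\hat H$ is within $\Lambda\bar r\le C\eps/n$ of $\cT$. Now \eqref{eq:terminal} proves (ii).

Finally, each $Q^\flat$ contains the ball of radius $c\,\eps n^{-\beta}$ about $z_Q$. Perturbations of that size do not change the sequence of cubes $Q^\flat$ visited, which proves (iii).
\end{proof}

\section{Proof of the smooth construction}\label{app:smooth}

\begin{lem}[A smooth merging field]\label{lem:tree}
Fix $\kappa\ge3$, $s\ge1$ and $\eta\in(0,1)$. For small $\delta$ there is a smooth vector field $X$, compactly supported in $(-1,1)^\kappa$, with $\|X\|_{C^s}\le C$ and $\|X\|_{L^p}\le C\delta$, that has the following property. Outside a fraction $\eta$ of the cube, every initial point lies within $o(1)$ of the origin at all times $t\ge C\delta^{-\alpha_s(\kappa)}$. The $o(1)$ is uniform as $\delta\to0$, and $C$ depends only on $\kappa,s,p,\eta$. If $(s-1)(\kappa-1)=ps$, the time is multiplied by $\log^2(1/\delta)$.
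\end{lem}

\begin{proof}
Put $\gamma_*=(\kappa-1)/(ps+\kappa-1)$, so that $\alpha_s(\kappa)=1-\min\{\gamma_*,1/s\}$. Let $\gamma=(\gamma_*+1/s)/2\in(0,1)$. For a large integer $J$ and a small constant $\theta>0$, set
\[
 \ell_k=2^{-k/\kappa},\qquad\ell=\ell_J,\qquad\rho_k=\theta\ell\,(\ell_k/\ell)^\gamma,\qquad0\le k\le J .
\]
Then $\rho_k/2\le\rho_{k+1}\le\rho_k$, and $\sum_k\rho_k/\ell_k=O(\theta)$ uniformly in $J$. Coordinate indices are read modulo $\kappa$, and $\mathbf e_k$ denotes a coordinate vector.

\emph{Step 1: boxes.}
The box of generation $0$ is $(-1,1)^\kappa$. For $k<J$, split each box of generation $k$ into two children by removing the closed central slab of half-width $4\rho_k$ perpendicular to $\mathbf e_k$. A side of length $b$ becomes $(b-8\rho_k)/2$. A side that has been split $j$ times therefore has length $2^{1-j}(1-O(\theta))$. For small $\theta$, all sides in generation $k$ are comparable to $\ell_k$, and generation $J$ fills a fraction $1-O(\theta)$ of the cube.

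\emph{Step 2: a field in each box.}
Fix a smooth even $\psi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Fix a smooth odd nondecreasing $\zeta$ with $\zeta=1$ on $[1,\infty)$. Put $M=2^{s+2}$.

Let $R$ be a box of generation $k$, and let $\xi$ denote position relative to its center. Let $b_k$ be the distance from that center to the centers of its children, with $b_J=0$. Define the smooth field
\[
 X_R=-\rho_k^s\,\zeta\Big(\frac{\xi_k}{\rho_k}\Big)\,
 \psi\Big(\frac{(|\xi_k|-b_k)_+}{M\rho_k}\Big)\,
 \psi\Big(\frac{\xi_{k+1}}{\rho_k}\Big)
 \prod_{i\ne k,k+1}\psi\Big(\frac{\xi_i}{M\rho_k}\Big)\,\mathbf e_k .
\]
For small $\theta$, its support is a compact subset of $R$, of volume at most $C\ell_k\rho_k^{\kappa-1}$. Also $\|\nabla^jX_R\|\le C\rho_k^{s-j}$ for $j\le s$.

On the support, $|\xi_{k+1}|\le2\rho_k$. This is at most the half-width of the slabs removed from the children, so the support misses all grandchildren of $R$. Two supports can thus meet only for a parent and its child. It follows that $X^0=\sum_RX_R$ is bounded in $C^s$, and that
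\begin{equation}\label{eq:cost}
 \int|X^0|^p\le C\sum_k\ell_k^{1-\kappa}\rho_k^{ps+\kappa-1}
 \le C\ell^{ps}\sum_k(\ell_k/\ell)^{(\gamma-\gamma_*)(ps+\kappa-1)} .
\end{equation}

\emph{Step 3: passage from a child to its parent.}
Define the channel of $R$ by
\[
 |\xi_k|\le b_k+M\rho_k,\qquad|\xi_i|\le\rho_k\quad(i\ne k).
\]
For $k\ge1$, we claim that an orbit of $X^0$ starting in this channel enters the parent's channel within time $C\ell_k\rho_k^{-s}$.

Follow the orbit while $|\xi_k|>\rho_k$ and $|\xi_{k-1}|<M\rho_k$. Only the fields of $R$, its children and its parent act. They point along $\mathbf e_k$, $\mathbf e_{k+1}$ and $\mathbf e_{k-1}$, which are distinct because $\kappa\ge3$. The children's fields do not increase $|\xi_{k+1}|$, and the remaining coordinates are constant. All cutoffs in $X_R$ therefore stay equal to one, and $|\xi_k|$ decreases at speed $\rho_k^s$.

The parent's field vanishes unless $|\xi_k|\le2\rho_{k-1}\le4\rho_k$. It thus acts for a time at most $3\rho_k^{1-s}$, at speed at most $2^s\rho_k^s$. Hence
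\[
 |\xi_{k-1}|\le(1+3\cdot2^s)\rho_k<M\rho_k
\]
throughout. The orbit reaches $|\xi_k|\le\rho_k$ within the stated time, and at that moment it lies in the parent's channel.

In generation $0$ there is no parent, and the orbit enters $[-\rho_0,\rho_0]^\kappa$ and stays there. Starting from a channel of generation $J$, the total time is at most
\begin{equation}\label{eq:time}
 C\sum_k\ell_k\rho_k^{-s}\le C\ell^{1-s}\sum_k(\ell_k/\ell)^{1-\gamma s},
\end{equation}
where constants may now depend on $\theta$.

\emph{Step 4: capturing most of each final box.}
Fix a diffeomorphism of $(-1,1)^\kappa$ that is the identity near the boundary and maps $[-1+\theta,1-\theta]^\kappa$ into $[-\theta/2,\theta/2]^\kappa$. For example, take the flow of a cutoff of the field $-\xi$ at a large time. Let $g$ act by an affinely rescaled copy of it in each box of generation $J$, and as the identity elsewhere. These boxes have half-sides at most $2\ell$, and $\rho_J=\theta\ell$. So $g$ maps a fraction $(1-\theta)^\kappa$ of each box into its channel.

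Put $X=(\nabla g)^{-1}X^0\circ g$. Its orbits are the images under $g^{-1}$ of those of $X^0$, and $g^{-1}$ moves points by at most $C\ell$. Outside the final boxes, $X=X^0$. Inside them, only generations $J$ and $J-1$ contribute to $X^0$, and rescaling by $\ell$ gives $\|\nabla^jX\|\le C\ell^{s-j}$ for $j\le s$. Thus $X$ is bounded in $C^s$, and $\int|X|^p$ is bounded by a constant times the right side of \eqref{eq:cost}. All but a fraction $O(\theta)$ of the orbits stay within $C(\rho_0+\ell)$ of the origin after the time \eqref{eq:time}. Fix $\theta$ so that this fraction is at most $\eta$.

\emph{Step 5: choice of $J$.}
If $\gamma_*<1/s$, both geometric sums are dominated by $k=0$. Then $\|X\|_{L^p}\le C\rho_0^{s+(\kappa-1)/p}$, and the time is at most $C\rho_0^{-s}$. Choose $J$ with $\rho_0^{s+(\kappa-1)/p}\asymp\delta$.

If $\gamma_*>1/s$, both sums are dominated by $k=J$. Then $\|X\|_{L^p}\le C\ell^s$, and the time is at most $C\ell^{1-s}$. Choose $\ell^s\asymp\delta$.

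In both cases the time is at most $C\delta^{-\alpha_s(\kappa)}$. If $\gamma_*=1/s$, that is, $(s-1)(\kappa-1)=ps$, then both sums equal $J+1$. Choosing $\ell^sJ^{1/p}\asymp\delta$ gives a time at most $C\delta^{-(1-1/s)}\log^2(1/\delta)$. In all cases, $\rho_0+\ell\to0$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
In balanced coordinates, $H=|u|^2/2$ and $\phi$ is a product of planar rotations. In case (a), $\phi$ is the identity, and we put $A(u)=u$. In case (b), let $A(u)\in\R^d$ be the vector of amplitudes $A_j=|(y_j,\omega_jx_j)|$. In both cases, $A\circ\phi=A$ and $H=|A|^2/2$. The law of $A$ under $\mu$ has a bounded density that does not depend on the frequencies.

Choose finitely many disjoint closed cubes in the interior of $A(\cE_1)$ that carry all but $\eta/3$ of this law. In case (b), they are bounded away from the planes $A_j=0$. Place a rescaled field from Lemma~\ref{lem:tree} in each cube, with the exceptional sets having total measure at most $\eta/3$. Lift this field to $\R^D$, keeping the polar angles fixed in case (b). The result is a smooth compactly supported field $\tilde X$ with $\|\tilde X\|_{C^s}\le C$ and $\|\tilde X\|_p\le C\delta$.

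Let $f$ be the time-one map of $\lambda\tilde X$, where $0<\lambda\le1$. Gr\"onwall's inequality gives $|f(u)-u|\le C\lambda|\tilde X(u)|$ and $\|f-\mathrm{id}\|_{C^s}\le C\lambda$. Since $\phi$ is orthogonal, $\Phi=\phi\circ f$ belongs to $\cF_s(\delta,L)$ for a sufficiently small constant $\lambda$.

Under $\Phi$, the variable $A$ follows the field in the cubes, slowed by the factor $\lambda$. After the stated number of steps, the energy of every nonexceptional state therefore remains within $o(1)$ of the energy at the center of its cube. There are finitely many centers, chosen independently of $\delta$. Take $\eps_0$ so small that the states whose value of $\hat H$ is within $2\eps_0$ of its value at some center have measure at most $\eta/3$. For small $\delta$, all remaining states have energy error at least $\eps_0$.
\end{proof}

\section{Uniformity of the hypotheses for the FPUT chain}\label{app:fput}

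For $\omega\ge1$, use the balanced variables $u=(y_s,y_f,x_s,z)$ with $z=\omega x_f$. The FPUT Hamiltonian with $m$ stiff springs \cite{FT,HLW} is $H=\frac12|y|^2+\frac12|z|^2+U(x_s,z/\omega)$, where
\[
 4U=(x_{s,1}-x_{f,1})^4+\sum_{i=1}^{m-1}(x_{s,i+1}-x_{f,i+1}-x_{s,i}-x_{f,i})^4+(x_{s,m}+x_{f,m})^4 .
\]
Suppose that $H_0>4\Delta H$. The set $\mathcal K=\{H\le H_0+4\Delta H\}$ is convex and invariant. On it, $y$, $z$ and the linear forms in $U$ are bounded independently of $\omega$. By recursion on $i$, so are the $x_{s,i}$. Thus $\mathcal K$ lies in a fixed ball. The polynomial $H$ has uniformly bounded coefficients, so its derivatives are uniformly bounded on that ball.

By homogeneity, $u\cdot\nabla H=|y|^2+|z|^2+4U\ge2H$. This bounds $|\nabla H|$ from below on $\cE_4$.

Finally, the only terms in the equations of motion that grow with $\omega$ are $\omega y_f$ in $\dot z$ and $-\omega z$ in $\dot y_f$. As observed in \cite{FT}, they form a skew-symmetric linear field. The rest of the vector field has Jacobian bounded on $\mathcal K$, uniformly in $\omega$. Hence $\|\nabla\phi_t\|\le\exp(C|t|)$ on $\mathcal K$, and convexity gives the Lipschitz bound. Assumption~\ref{ass} therefore holds with $\Lambda$ depending only on $m$, $H_0$, $\Delta H$ and $\Delta t$.

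\end{document}
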